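# Occam Factor for Exponential Families of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pisano, Naiman and Priebe found the limit of flexibility minus the BIC penalty for a fixed canonical exponential family with a conjugate prior. We replace this limit by an inequality valid for every dimension $k$, every sample size $n$ and every data set. If $m$ is the prior sample size, flexibility differs from its Laplace approximation by at most $\gamma k/(2(n+m))$, where $\gamma$ bounds the variance of quadratic forms in the standardized sufficient statistic. This order is optimal, and a local version covers every regular family. For log-concave sufficient statistics the error is at most $4k/(n+m)$, whereas the best general bound for the same approximation has order $k^2/n$. We also expand log Bayes factors of linearly nested families up to $o_p(1)$ whenever $\gamma k=o(n)$. For an arbitrary $d\times d$ Gaussian precision matrix, the error in flexibility vanishes if and only if $d^3=o(n+m)$.

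*Keywords:* Model selection, Bayesian evidence, conjugate prior, Laplace approximation, growing dimension

## 1 Introduction

A model selection criterion weighs fit against complexity, usually by subtracting a penalty from the log-likelihood. The BIC (Schwarz, 1978) charges $\frac k2\log n$ for $k$ parameters and $n$ observations. Rougier and Priebe (2021) identified the penalty that returns the log-evidence exactly and named it *flexibility*.

Pisano, Naiman and Priebe (2021), hereafter PNP, compared the two penalties in a canonical exponential family with log-partition function $A$ and conjugate prior $\rho$. Their Theorem 2.1 states that flexibility at the maximum *a posteriori* (MAP) estimate satisfies
$$\mathcal F(\hat\theta,x)-\frac k2\log n\ \overset{p}{\to}\ -\log\rho(\theta_0)+\frac12\log\det\frac{\ddot A(\theta_0)}{2\pi}.\tag{1}$$
Their Theorem 2.2 deduces the rates at which Bayes factors diverge. Both results keep the family fixed, so neither says how many observations a model of given size requires.

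This is a question about Laplace's method, whose error is $O(1/n)$ in fixed dimension (Tierney and Kadane, 1986). In growing dimension, Barber, Drton and Tan (2016) treat regression models with $k^3\ll n$ up to logarithms. Katsevich (2024) obtains the error $O(k^2/n)$ when derivatives have bounded operator norms, and shows that this order is attained. Katsevich and Katsevich (2026) add $L-1$ correction terms and reduce the remainder to order $k^{L+1}/n^L$. These are the strongest general results known to us. They leave constants unspecified, require $k=o(n)$, and give $k^2/n$ for the uncorrected approximation in (1).

We show that a single fourth-moment quantity $\gamma$ controls this error, through a bound $\gamma k/(2(n+m))$ with no restriction on $k$ or $n$. Bounded operator norms imply $\gamma=O(k)$, which returns the order $k^2/n$. But $\gamma\le8$ for all log-concave families, and $\gamma=O(\sqrt k)$ for a Gaussian precision matrix. Instead of expanding the log-posterior about its mode, the proof bounds the variance of the log-posterior from both sides and integrates over the sample size.

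Section 2 states the results for exponential families and their nested submodels. Section 3 applies them to the three variance structures of PNP. Section 4 is a discussion, and the longer proofs are in the Appendix.

### 1.1 Notation and Terminology

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. All exponential families are *regular*: they have full rank and an open natural parameter space $\Theta\subset\mathbb R^k$. Then $\dot A$ is a diffeomorphism from $\Theta$ onto the interior of the convex support of the sufficient statistic. The Kullback–Leibler divergence is
$$\mathrm{KL}(\theta',\theta)=A(\theta)-A(\theta')-\langle\dot A(\theta'),\theta-\theta'\rangle .$$

## 2 Evidence and Flexibility

For a likelihood $L$ and prior $\rho$, the evidence is $E=\int L\rho$ and the flexibility is $\mathcal F(\theta,x)=\log\{\rho(\theta\mid x)/\rho(\theta)\}$. Bayes' rule gives $\log E=\log L(\theta)-\mathcal F(\theta,x)$ for every $\theta$.

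### 2.1 Evidence and Flexibility for a Canonical Exponential Family

Let $f(x\mid\theta)=h(x)\exp\{\langle\theta,T(x)\rangle-A(\theta)\}$, and let $\rho(\theta)\propto\exp\{\langle\tau,\theta\rangle-mA(\theta)\}$ be the conjugate prior of Diaconis and Ylvisaker (1979). We assume that $m>0$ and that $\tau/m$ is interior to the convex support. Put $\nu=n+m$. The MAP estimate solves $\nu\dot A(\hat\theta)=\tau+\sum_iT(x_i)$. The Laplace approximation to flexibility is the penalty
$$\kappa=\frac k2\log\nu-\log\rho(\hat\theta)+\frac12\log\det\frac{\ddot A(\hat\theta)}{2\pi},$$
a version of that of Kashyap (1982).

Let $Z=\ddot A(\theta)^{-1/2}(T(X)-\dot A(\theta))$ with $X\sim f(\cdot\mid\theta)$, and define
$$\gamma_\theta=\sup\{\operatorname{Var}_\theta(Z^\top SZ):S=S^\top,\ \|S\|=1\}.$$
This is the constant in the second-order correlation condition of Bobkov, Chistyakov and Götze (2020). It is finite, continuous in $\theta$, and invariant under affine reparameterization.

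**Theorem 2.1.** *Let $\gamma\ge2$.*

*(a) If $\gamma_\theta\le\gamma$ on $\Theta$, then for every $n\ge0$ and all observations $x_1,\dots,x_n$,*
$$-\frac{\gamma k}{2\nu}\ \le\ \mathcal F(\hat\theta,x)-\kappa\ \le\ \frac{\gamma k}{4\nu}.$$

*(b) Suppose only that $\gamma_\theta\le\gamma$ on $\{\theta:\mathrm{KL}(\hat\theta,\theta)\le r\}$, where $\nu r\ge8k$ and $\nu\ge\gamma$. Then, for an absolute constant $C$,*
$$-\frac{\gamma k}{2\nu}-Ce^{-\nu r/16}\ \le\ \mathcal F(\hat\theta,x)-\kappa\ \le\ \frac{\gamma k}{4\nu}+Ce^{-\nu r/16}.$$

Nothing is assumed about how the data were generated. For a fixed family with $\hat\theta\overset p\to\theta_0$, part (b) applies with fixed $r$ and $\gamma$ with probability tending to one, and (1) follows. If the fourth cumulant tensor of $Z$ has operator norm at most $c$, diagonalizing $S$ gives $\gamma_\theta\le2+ck$. For a large class of families, however, $\gamma_\theta$ does not grow with $k$.

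**Corollary 2.2.** *If $T(X)$ has a log-concave density, then for all $k$, $n$ and observations,*
$$-4k/\nu\le\mathcal F(\hat\theta,x)-\kappa\le2k/\nu .$$

*Proof.* Exponential tilts and affine maps preserve log-concavity. Letwin (2026, Theorem 1.2) proved that $\operatorname{Var}(Z^\top SZ)\le8\|S\|^2$ for every symmetric $S$ and every log-concave $Z$ with mean zero and identity covariance; see also Chen and Klartag (2026) for $S=I$. Apply Theorem 2.1(a) with $\gamma=8$. ∎

**Remark (optimality).** Take $k$ independent gamma variables with known shape $\alpha$ and unknown rates. Then $\operatorname{Var}(Z^\top SZ)=2\|S\|^2+\frac6\alpha\sum_iS_{ii}^2$, so $\gamma_\theta\equiv\gamma=2+6/\alpha$. With $z=\alpha\nu\ge1$, direct integration and Stirling's series give
$$\kappa-\mathcal F=k\log\frac{\Gamma(z+1)}{\sqrt{2\pi z}\,(z/e)^z}\ge k\Big(\frac1{12z}-\frac1{360z^3}\Big)\ge\frac{(\gamma-2)k}{78\,\nu}.\tag{2}$$
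Thus the order $\gamma k/\nu$ is attained for every $k$, every $\gamma\ge3$ and every $\nu\ge\gamma$.

### 2.2 Linearly Nested Submodels

Call the family above $F$. A nested model $N$ restricts it to $\theta=M^\top\eta$, where $M\in\mathbb R^{\ell\times k}$ has rank $\ell<k$. It has sufficient statistic $MT$, log-partition function $B(\eta)=A(M^\top\eta)$, and a conjugate prior $\rho_N$ with prior sample size $w$.

At $\theta=M^\top\eta$ the standardized statistic of $N$ is $UZ$, where $U=\ddot B^{-1/2}M\ddot A^{1/2}$ satisfies $UU^\top=I$. Since $\|U^\top SU\|=\|S\|$, every bound on $\gamma_\theta$ passes to $N$. Applying Theorem 2.1(a) to two models at a time gives the following.

**Corollary 2.3.** *Suppose $\gamma_\theta\le\gamma$ on $\Theta$, with $\gamma\ge2$. Consider any finite collection of linear submodels, possibly including $F$, all with prior sample size $m$. For every data set, a model maximizing $\log L(\hat\theta)-\kappa$ has log-evidence within $3\gamma k/(4\nu)$ of the largest in the collection.*

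### 2.3 Asymptotics of Bayes Factors

Now let $X_1,\dots,X_n$ be i.i.d. from $f(\cdot\mid\theta_0)$. The families, their dimensions, the priors, $\theta_0$ and $\gamma\ge2$ may all depend on $n$. Define $\tilde\eta_0$ by $\dot B(\tilde\eta_0)=M\dot A(\theta_0)$. With $D_n=n^{-1/2}\sum_i(T(X_i)-\dot A(\theta_0))$, put
$$\xi_F=\ddot A(\theta_0)^{-1/2}D_n,\qquad \xi_N=\ddot B(\tilde\eta_0)^{-1/2}MD_n,\qquad c_n=\log\frac{\rho_F(\theta_0)\det\ddot B(\tilde\eta_0)^{1/2}}{\rho_N(\tilde\eta_0)\det\ddot A(\theta_0)^{1/2}}.$$
Call a family *$\gamma$-regular at $\theta_*$* if $\gamma_\theta\le\gamma$ for all $\theta\in\Theta$ with $|\ddot A(\theta_*)^{1/2}(\theta-\theta_*)|^2\le1/\gamma$.

**Theorem 2.4.** *Suppose that $\gamma k/n\to0$ and that, for a fixed constant $C_0$:*

1. *$F$ is $\gamma$-regular at $\theta_0$ and $N$ is $\gamma$-regular at $\tilde\eta_0$;*
2. *$M\ddot A(\theta_0)M^\top\preceq C_0\ddot B(\tilde\eta_0)$;*
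3. *$m,w\le C_0\gamma$, and both $|\ddot A(\theta_0)^{-1/2}\nabla\log\rho_F(\theta_0)|^2$ and $|\ddot B(\tilde\eta_0)^{-1/2}\nabla\log\rho_N(\tilde\eta_0)|^2$ are at most $C_0\gamma k$.*

*Then*
$$\log\frac{E_F}{E_N}=\sum_{i=1}^n\log\frac{f(X_i\mid\theta_0)}{f(X_i\mid M^\top\tilde\eta_0)}-\frac{k-\ell}2\log\frac n{2\pi}+c_n+\frac{|\xi_F|^2-|\xi_N|^2}2+O_p\Big(\sqrt{\frac{\gamma k}n}\Big).\tag{3}$$
*If $N$ is true, condition 2 holds with $C_0=1$, the sum vanishes, and*
$$\log\frac{E_F}{E_N}=-\frac{k-\ell}2\log\frac n{2\pi e}+c_n+O_p(\sqrt{k-\ell}).\tag{4}$$

For fixed models, priors and $\theta_0$, all the conditions hold once $\gamma$ and $C_0$ are large. The sum in (3) has mean $n\,\mathrm{KL}(\theta_0,M^\top\tilde\eta_0)$, so (3) and (4) contain the linear and logarithmic rates of PNP. Fixed-dimensional expansions of this form go back to Clarke and Barron (1990), and likelihood ratios in growing dimension to Portnoy (1988). For log-concave families, (3) allows any $k=o(n)$, even when the models differ by one parameter.

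## 3 Evidence and Flexibility for Gaussian Precision

Let $X_i\sim N_d(0,\Sigma)$. Following PNP, we use the half-precision $\mathcal H=\frac12\Sigma^{-1}$, for which $T(x)=-xx^\top$ and $A(\mathcal H)=-\frac12\log\det\mathcal H$. A variance structure restricts $\mathcal H$ to the positive definite members of a linear space $\mathcal L$ of symmetric matrices.

**Proposition 3.1.** *Let $e_1,\dots,e_k$ be an orthonormal basis of $\mathcal H^{-1/2}\mathcal L\mathcal H^{-1/2}$. Then*
$$\gamma_{\mathcal H}\le6+8\Big\|\sum_ae_a^2\Big\|_{\rm op}\le4d+10 .$$

Hence $|\mathcal F-\kappa|\le(2d+5)k/\nu$ for every such structure and every data set. This includes all Gaussian graphical models, decomposable or not.

### 3.1 Arbitrary Positive Definite Precision (Model $A$)

Here $k=d(d+1)/2$ and the prior is Wishart.

**Proposition 3.2.** *For all $d$, $n$ and observations,*
$$\frac{d^3}{12(\nu+d)}\le\kappa-\mathcal F_A\le\frac{d(d+1)(2d+5)}{2\nu}.$$

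The error therefore tends to zero exactly when $d^3=o(\nu)$. A bound of order $k^2/n$ would require $d^4=o(n)$.

### 3.2 Diagonal Precision (Models $D$ and $C$)

For the non-constant diagonal model $D$ we have $k=d$ and $\sum_ae_a^2=I$, so $|\mathcal F_D-\kappa|\le7d/\nu$. This order is exact, by (2) with $\alpha=1/2$. For the constant diagonal model $C$ we have $k=1$ and $e_1^2=I/d$, so $|\mathcal F_C-\kappa|\le7/\nu$.

### 3.3 Bayes Factors

Give each model the prior proportional to $\det(\mathcal H)^{m/2}\exp\{-\operatorname{tr}(\mathbf B\mathcal H)\}$ on its parameter space, with $m$ fixed. Suppose the eigenvalues of $\Sigma$ and $\mathbf B$ stay in a compact subset of $(0,\infty)$. In orthonormal coordinates, the information matrices in Theorem 2.4 are then comparable to the identity. The prior scores have squared norm $O(d)$, so conditions 1–3 hold.

Consequently (3) holds for $A$ against $D$ or $C$ when $d^3=o(n)$, with error $O_p(\sqrt{d^3/n})$. It holds for $D$ against $C$ when $d=o(n)$, with error $O_p(\sqrt{d/n})$.

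## 4 Discussion

The correction to BIC found by PNP, evaluated at the MAP estimate and with $n+m$ in place of $n$, is accurate once $n+m$ is large compared with $\gamma k$. When $\gamma_\theta$ is bounded on $\Theta$, this can be certified before the data are seen, simultaneously for all linear submodels.

We do not claim that the constants $\frac12$ and $\frac14$ are optimal. The proof uses conjugacy, which makes the derivatives of the log-posterior cumulants. It does not supply higher-order terms or treat general integrands, as the expansions of Katsevich and Katsevich (2026) do. Whether the next remainder has order $\gamma^2k/\nu^2$ is left open.

## References

Barber, R. F., M. Drton and K. M. Tan (2016). Laplace approximation in high-dimensional Bayesian regression. arXiv:1503.08337.

Bobkov, S., G. Chistyakov and F. Götze (2020). Normal approximation for weighted sums under a second-order correlation condition. *Ann. Probab.* 48.

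Bonnefont, M. and A. Joulin (2017). Intertwinings, second-order Brascamp–Lieb inequalities and spectral estimates. arXiv:1710.08106.

Chen, Y. and B. Klartag (2026). Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

Clarke, B. and A. Barron (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* 36.

Cordero-Erausquin, D. (2019). On matrix-valued log-concavity and related Prékopa and Brascamp–Lieb inequalities. arXiv:1801.04862.

Cordero-Erausquin, D., M. Fradelizi and B. Maurey (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214.

Diaconis, P. and D. Ylvisaker (1979). Conjugate priors for exponential families. *Ann. Statist.* 7.

Fradelizi, M., M. Madiman and L. Wang (2016). Optimal concentration of information content for log-concave densities. arXiv:1508.04093.

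Kashyap, R. (1982). Optimal choice of AR and MA parts in autoregressive moving average models. *IEEE Trans. Pattern Anal. Mach. Intell.* 4.

Katsevich, Anya (2024). The Laplace asymptotic expansion in high dimensions. arXiv:2406.12706.

Katsevich, Alexander and Anya Katsevich (2026). High-dimensional Laplace asymptotics up to the concentration threshold. arXiv:2602.23151.

Letwin, B. (2026). The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164.

Nesterov, Y. and A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM.

Pisano, Z. M., D. Q. Naiman and C. E. Priebe (2021). Occam factor for Gaussian models with unknown variance structure. arXiv:2105.01566.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* 16.

Rougier, J. and C. E. Priebe (2021). The exact form of the "Ockham factor" in model selection. *Amer. Statist.* 75.

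Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist.* 6.

Tierney, L. and J. Kadane (1986). Accurate approximations for posterior moments and marginal densities. *J. Amer. Statist. Assoc.* 81.

## Appendix

### Proof of Theorem 2.1

Write $\Lambda(\theta)=\mathrm{KL}(\hat\theta,\theta)$, $\mu=\nabla\Lambda$ and $J=\nabla^2\Lambda=\ddot A$. Extended by $+\infty$ outside $\Theta$, the function $\Lambda$ is convex and lower semicontinuous, with unique minimizer $\hat\theta$. So for $0<r<\infty$ the set $\Omega=\{\Lambda<r\}$ is convex, has compact closure in $\Theta$, and has smooth boundary with outward normal $\mu/|\mu|$. Throughout we assume $\gamma_\theta\le\gamma$ on $\bar\Omega$.

For $s>0$ put
$$\mathcal I(s)=\int_\Theta e^{-s\Lambda},\qquad R(s)=\log\mathcal I(s)+\frac k2\log\frac s{2\pi}+\frac12\log\det J(\hat\theta),$$
and let $\pi_s$ have density $e^{-s\Lambda}/\mathcal I(s)$. Define $\mathcal I_r$, $R_r$ and $\pi_{s,r}$ likewise, with $\Omega$ in place of $\Theta$. The posterior is $\pi_\nu$, so
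$$\kappa-\mathcal F(\hat\theta,x)=R(\nu).$$
The classical Laplace method, for this one fixed function $\Lambda$, and differentiation under the integral give
$$\lim_{s\to\infty}R(s)=0,\qquad s^2R''(s)=\operatorname{Var}_{\pi_s}(s\Lambda)-\frac k2.\tag{5}$$
The same holds for $R_r$ and $\pi_{s,r}$. A convex function vanishing at infinity is nonnegative. Hence, if $\int_\nu^\infty s|q(s)|\,ds<\infty$,
$$R''\ge q\text{ on }[\nu,\infty)\quad\Longrightarrow\quad R(\nu)\ge\int_\nu^\infty(s-\nu)q(s)\,ds.\tag{6}$$
This also holds for $R_r$, and with both inequalities reversed. It remains to bound the variance in (5).

#### Preliminary Lemmata

Let $K_j$ be the $j$th cumulant tensor of $Z$. We check pointwise statements in linear coordinates for which $J=I$ at the point in question; there $K_j=\nabla^jA$. For a vector $e$ and a symmetric matrix $S$, the contractions $K_3(e)$ and $K_3(S)$ are a matrix and a vector respectively. Put
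$$Q(S)=K_4(S,S)-|K_3(S)|^2,\qquad\zeta=\|K_3\|^2-Q(I).$$

**Lemma 1.** *Wherever $\gamma_\theta\le\gamma$,*
$$|K_3(S)|\le\sqrt\gamma\|S\|,\qquad\|K_3(e)\|\le\sqrt\gamma|e|,\qquad|K_4(S,S')|\le\gamma\|S\|\|S'\|,$$
$$-2\|S\|^2\le Q(S)\le(\gamma-2)\|S\|^2,\qquad-\gamma k\le\zeta\le(\gamma+2)k .$$

*Proof.* We have $\operatorname{Var}(Z^\top SZ)=K_4(S,S)+2\|S\|^2$ and $\operatorname{Cov}(Z,Z^\top SZ)=K_3(S)$. The coordinates of $Z$ are orthonormal, so Bessel's inequality gives
$$|K_3(S)|^2\le K_4(S,S)+2\|S\|^2\le\gamma\|S\|^2.$$
This bounds $K_3(S)$, $Q$ and the symmetric bilinear form $K_4$. Duality bounds $K_3(e)$, and summing over a basis gives $\|K_3\|^2\le\gamma k$. ∎

Define
$$V_0=J^{-1}\mu,\qquad V_1=J^{-1}\nabla\log\det J,\qquad u=\mu\cdot V_0.$$
At a point where $J=I$, we have $V_1=K_3(I)$ and $\Delta\log\det J=K_4(I,I)-\|K_3\|^2$. Differentiation therefore gives
$$\nabla V_0=I-K_3(\mu),\qquad\operatorname{div}V_0=k-\mu\cdot V_1,\qquad\operatorname{div}V_1=-\zeta.\tag{7}$$

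In the next lemma, (i) is the known varentropy bound (see Fradelizi, Madiman and Wang, 2016), and (iii) is a self-concordance estimate (Nesterov and Nemirovskii, 1994).

**Lemma 2.** *(i) $\operatorname{Var}_{\pi_{s,r}}(s\Lambda)\le k$. (ii) If $sr\ge8k$, then $\pi_s(\Lambda\ge r/2)\le e^{-sr/8}$. (iii) On $\bar\Omega$, $u\le4\Lambda+\gamma\Lambda^2$.*

*Proof.* (i) Set $\Lambda=\infty$ off $\Omega$. The function $s\Lambda(\hat\theta+y/s)$ is jointly convex in $(s,y)$. By Prékopa's theorem $s^k\mathcal I_r(s)$ is log-concave, which is the claim.

(ii) Convexity gives $\Lambda(\hat\theta+2y)\ge2\Lambda(\hat\theta+y)$. Thus $\mathbb E_{\pi_s}e^{s\Lambda/2}=\mathcal I(s/2)/\mathcal I(s)\le2^k$, and Markov's inequality applies.

(iii) Suppose $u>0$ at $\theta$, and follow $g(t)=\Lambda(\theta-tV_0(\theta)/\sqrt u)$ from $t=0$ to its minimum. This segment stays in $\bar\Omega$. Here $g'(0)=-\sqrt u$, $g''(0)=1$ and $|g'''|\le\sqrt\gamma(g'')^{3/2}$. In terms of the increasing variable $p=g'+\sqrt u$, it follows that $\sqrt{g''}\le1+\sqrt\gamma p/2$. Using $t-\log(1+t)\ge t^2/(2+2t)$,
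$$\Lambda(\theta)\ge\int_0^{\sqrt u}\frac{\sqrt u-p}{(1+\sqrt\gamma p/2)^2}\,dp\ge\frac u{2+\sqrt{\gamma u}}.$$
Hence $u\le2\Lambda+\Lambda\sqrt{\gamma u}\le2\Lambda+\gamma\Lambda^2/2+u/2$. ∎

Next is a Bochner formula with a matrix weight, adapted from Cordero-Erausquin (2019) to a domain with boundary. Repeated indices are summed.

**Lemma 3.** *Let $W$ be a smooth positive definite $p\times p$ matrix function on $\bar\Omega$. Let $P^1,\dots,P^k:\bar\Omega\to\mathbb R^p$ be smooth, with $\mu_aP^a=0$ on $\partial\Omega$. Put $\mathcal DP=-W^{-1}\partial_a(WP^a)$. Then*
$$\int_\Omega\langle W\mathcal DP,\mathcal DP\rangle\ge\int_\Omega\langle W\partial_aP^b,\partial_bP^a\rangle-\int_\Omega\langle WP^b,\partial_b(W^{-1}\partial_aW)P^a\rangle,$$
*with equality if $P$ vanishes on $\partial\Omega$.*

*Proof.* Integration by parts turns the left side into $\int\langle WP^b,\partial_b\mathcal DP\rangle$. Moreover
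$$\partial_b\mathcal DP=-W^{-1}\partial_a(W\partial_bP^a)-\partial_b(W^{-1}\partial_aW)P^a.$$
A second integration by parts gives the right side plus the boundary term
$$-\int_{\partial\Omega}|\mu|^{-1}W_{ij}P_i^b\,\mu_a\partial_bP_j^a.$$
Each vector $(P_i^b)_b$ is tangent to $\partial\Omega$. Differentiating $\mu_aP^a_j=0$ along it gives $-P_i^b\mu_a\partial_bP_j^a=J_{ab}P_i^bP_j^a$. The boundary term thus equals $\int_{\partial\Omega}|\mu|^{-1}J_{ab}\langle WP^a,P^b\rangle\ge0$. ∎

For $p=1$ and $W=e^{-s\Lambda}$, write $\delta V=s\mu\cdot V-\operatorname{div}V$ for $\mathcal DV$. For a vector field $V$ tangent to $\partial\Omega$, with expectations under $\pi_{s,r}$, we obtain
$$\mathbb E[g\,\delta V]=\mathbb E[\nabla g\cdot V],\qquad\mathbb E(\delta V)^2\ge s\,\mathbb E\langle JV,V\rangle+\mathbb E\operatorname{tr}\big((\nabla V)^2\big).\tag{8}$$
For smooth $V$ on $\Theta$ supported in $\bar\Omega$, both relations are equalities, and they also hold under $\pi_s$.

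**Lemma 4.** *For every $s>0$, $\operatorname{Var}_{\pi_{s,r}}(s\Lambda)\le\frac k2+\frac{\gamma k}s$.*

*Proof.* By Lemma 2(i) we may assume $s\ge2\gamma$. Expectations are under $\pi_{s,r}$. Steps 1 and 3 follow the second-order Poincaré argument of Cordero-Erausquin, Fradelizi and Maurey (2004), here in the Fisher metric; see also Bonnefont and Joulin (2017).

*Step 1: a Poincaré inequality for vector fields.* Put $\|\nabla V\|_J=\|J^{1/2}(\nabla V)J^{-1/2}\|$. We claim that for smooth $V:\bar\Omega\to\mathbb R^k$,
$$\mathbb E[JV]=0\quad\Longrightarrow\quad\mathbb E\|\nabla V\|_J^2\ge(s-\gamma+2)\,\mathbb E\langle JV,V\rangle.\tag{9}$$

Take $W=e^{-s\Lambda}J$. For a field $U$ set $P^a=(J^{-1})_{ac}\partial_cU$. On $L^2(W)$, the form $\int_\Omega e^{-s\Lambda}\|\nabla U\|_J^2$ corresponds to the operator $U\mapsto\mathcal DP$ with boundary condition $\mu_aP^a=0$. This is a Neumann problem with smooth coefficients and scalar, uniformly elliptic principal part. It has discrete spectrum, eigenfunctions smooth on $\bar\Omega$, and kernel equal to the constant fields.

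Apply Lemma 3 to an eigenfunction $U$ with eigenvalue $\lambda>0$. Since $P^a=\partial U/\partial\mu_a$, we have $\partial_bP^a=\partial_aP^b$ at a point where $J=I$. The first integrand on the right is therefore nonnegative. At the same point,
$$\partial_b(W^{-1}\partial_aW)=\partial_a\partial_bJ-(\partial_bJ)(\partial_aJ)-sJ_{ab}I.$$
Regard $P$ as a $k\times k$ matrix with symmetric part $P_{\rm sym}$. Lemma 1 gives
$$-\langle WP^b,\partial_b(W^{-1}\partial_aW)P^a\rangle=e^{-s\Lambda}\big(s\|P\|^2-Q(P_{\rm sym})\big)\ge(s-\gamma+2)e^{-s\Lambda}\|\nabla U\|_J^2 .$$
Integrating, $\lambda^2\ge(s-\gamma+2)\lambda$. The hypothesis of (9) says that $V$ is orthogonal to the kernel, so (9) follows.

*Step 2: orthogonality and energy.* For smooth $g$ put $G(t)=\int_t^rg$. Since $G(\Lambda)$ vanishes on $\partial\Omega$, every smooth field $V$ satisfies
$$\int_\Omega g(\Lambda)\,\mu\cdot V=\int_\Omega G(\Lambda)\operatorname{div}V.\tag{10}$$
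Constant fields give $\mathbb E\mu=\mathbb E[\Lambda\mu]=0$.

Let $G_1(t)=\int_t^re^{-sy}dy$ and $G_2(t)=\int_t^rG_1$, so that $0\le G_j(t)\le s^{-j}e^{-st}$ on $[0,r]$. Apply (10) to $V_0$ and then to $V_1$. By (7),
$$\int_\Omega ue^{-s\Lambda}=k\int_\Omega G_1(\Lambda)+\int_\Omega G_2(\Lambda)\zeta .$$
Lemma 1 now gives
$$s^2\,\mathbb Eu\le k(s+\gamma+2).\tag{11}$$

*Step 3: the variance.* Solve the scalar Neumann problem $\delta V=\Lambda-\mathbb E\Lambda$, where $V=J^{-1}\nabla\phi$ is tangent to $\partial\Omega$. By (8) and Step 2, $\mathbb E[JV]=\mathbb E[\mu\,\delta V]=0$. As in Step 1, $\nabla V$ is symmetric at a point where $J=I$, so $\operatorname{tr}((\nabla V)^2)=\|\nabla V\|_J^2$. Then (8) and (9) yield
$$\operatorname{Var}\Lambda\ge(2s-\gamma+2)\,\mathbb E\langle JV,V\rangle.$$
On the other hand, $\operatorname{Var}\Lambda=\mathbb E[\mu\cdot V]\le(\mathbb Eu)^{1/2}(\mathbb E\langle JV,V\rangle)^{1/2}$. Combining these with (11),
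$$\operatorname{Var}(s\Lambda)\le\frac{k(s+\gamma+2)}{2s-\gamma+2}=\frac k2+\frac{k(3\gamma+2)}{2(2s-\gamma+2)}.$$
For $s\ge2\gamma$ we have $2s-\gamma+2\ge s(3\gamma+2)/(2\gamma)$, which finishes the proof. ∎

**Lemma 5.** *If $s\ge\gamma$ and $sr\ge8k$, then $\operatorname{Var}_{\pi_s}(s\Lambda)\ge\frac k2-\frac{\gamma k}{2s}-Ce^{-sr/16}$, with $C$ absolute.*

*Proof.* Expectations are now under $\pi_s$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,r/2]$ and $0$ on $[r,\infty)$, with $|\chi'|\le3/r$. Put $V=\chi(\Lambda)V_0$. Expanding $\operatorname{Var}(s\Lambda-\frac12\delta V)\ge0$ and using equality in (8) gives
$$\operatorname{Var}(s\Lambda)\ge s\,\mathbb E\big[(\chi-\tfrac14\chi^2)u\big]-\tfrac14\mathbb E\big\|\chi(I-K_3(\mu))+\chi'\mu\mu^\top\big\|^2.\tag{12}$$
The last integrand is written in coordinates with $J=I$.

Put $y=sr$ and $\omega=e^{-y/16}$. On the shell $r/2\le\Lambda\le r$, Lemmas 1 and 2(iii) give
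$$\gamma u\le su\le2y^2,\qquad|\mu\cdot V_1|\le\sqrt{\gamma ku}\le y^2,\qquad|\zeta|\le sy,\qquad|\chi'|\le3s/y.$$
Also $k\le y$. So the integrands in (12), as well as $\delta(\chi V_0)$ and $s^{-1}\delta(\chi V_1)$, are $O(y^4)$ on the shell. By Lemma 2(ii), the shell contributes $O(\omega)$ to each expectation.

Write $\mathbb E'g=\mathbb E[g\mathbf 1_{\Lambda<r/2}]$ and $\sigma=s^{-1}\mathbb E'\zeta\ge-\gamma k/s$. By (7), the identities $\mathbb E\,\delta(\chi V_1)=0$ and $\mathbb E\,\delta(\chi V_0)=0$ become
$$\mathbb E'[\mu\cdot V_1]=-\sigma+O(\omega),\qquad s\,\mathbb E'u=k+\sigma+O(\omega).$$
Since $\|I-K_3(\mu)\|^2\le k-2\mu\cdot V_1+\gamma u$, (12) implies
$$\begin{aligned}\operatorname{Var}(s\Lambda)&\ge\frac34(k+\sigma)-\frac14\Big(k+2\sigma+\frac\gamma s(k+\sigma)\Big)-C\omega\\&=\frac k2-\frac{\gamma k}{4s}+\Big(1-\frac\gamma s\Big)\frac\sigma4-C\omega .\end{aligned}$$
The lower bound on $\sigma$ completes the proof. ∎

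#### Conclusion of the proof

Lemma 4 and (5) give $R_r''(s)\le\gamma k/s^3$. By (6),
$$R_r(\nu)\le\frac{\gamma k}{2\nu}.\tag{13}$$

For (a), let $r\to\infty$ in (13) to get $R(\nu)\le\gamma k/(2\nu)$. Letting $r\to\infty$ in Lemma 5 gives $R''(s)\ge-\gamma k/(2s^3)$ for $s\ge\gamma$. For $s<\gamma$ this follows from (5), because variances are nonnegative. Hence $R(\nu)\ge-\gamma k/(4\nu)$ by (6).

For (b), Lemma 2(ii) gives $R(\nu)-R_r(\nu)=-\log\pi_\nu(\Omega)\le2e^{-\nu r/8}$, which we add to (13). Lemma 5 and (6) give
$$R(\nu)\ge-\frac{\gamma k}{4\nu}-C\int_\nu^\infty\frac{s-\nu}{s^2}e^{-sr/16}\,ds\ge-\frac{\gamma k}{4\nu}-4Ce^{-\nu r/16}.\qquad∎$$

### Proof of Theorem 2.4

Put $\varepsilon=\gamma k/n$ and $b=\gamma^{-1/2}$. Constants now depend only on $C_0$. We treat both models at once, using $A,\rho,m,\nu,\xi$ for the quantities belonging to either, and $k'\le k$ for its dimension.

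Make affine changes so that the reference point ($\theta_0$ or $\tilde\eta_0$) is $0$, with $A(0)=0$, $\dot A(0)=0$ and $J(0)=I$. The normalized statistics $T_j$ are then centered. By condition 2, they are images of the standardized statistics of $F$ at $\theta_0$ under a linear map of norm at most $C$. Let $\Sigma=\operatorname{Cov}T_j$. We shall prove
$$\log E=\log L(0)+\log\rho(0)-\frac{k'}2\log\frac n{2\pi}+\frac{|\xi|^2}2+O_p(\sqrt\varepsilon).\tag{14}$$

*Step 1: local bounds.* Lemma 1 gives $|\partial_hJ[e,e]|\le\sqrt\gamma\,J[h,h]^{1/2}J[e,e]$. Integrate along rays from $0$, first with $e=h$ and then for general $e$. This yields $I/4\preceq J\preceq4I$ for $|\theta|\le b$. The whole ball lies in $\Theta$, because $A$ diverges at $\partial\Theta$.

For $|\theta|\le b/2$ and unit $e$, it follows that $\log\mathbb E_\theta\exp(\pm b\,e\cdot Z/4)\le b^2/2$. Expanding the hyperbolic cosine gives
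$$\mathbb E_\theta(e\cdot Z)^{2j}\le C\gamma^{j-1},\qquad j=1,2,3.\tag{15}$$
The moment–cumulant formula reads
$$K_5(e,e,e,S)=\operatorname{Cov}\big((e\cdot Z)^3,Z^\top SZ\big)-3K_3(e,S)-6K_3(e,e,Se).$$
Hence $|K_5(e,e,e,S)|\le C\gamma^{3/2}\|S\|$. Lemma 1 and polarization now give $\|\partial_{e_1}\cdots\partial_{e_j}J\|\le C\gamma^{j/2}$ for unit vectors and $1\le j\le3$.

For $|y|\le b/8$, the point $\theta(y)=\dot A^{-1}(y)$ satisfies $|\theta(y)|\le4|y|\le b/2$. Let $A^*$ be the convex conjugate of $A$, and put $G(y)=\nabla^2A^*(y)=J(\theta(y))^{-1}$. Repeated use of $\partial_eG=-G(\partial_{Ge}J)G$ gives
$$\|\partial_e^jG\|\le C\gamma^{j/2}\quad(|e|=1,\ 1\le j\le3),\qquad\|\Sigma_{ac}\partial_a\partial_cG\|_*\le C\gamma k,\tag{16}$$
where $\|\cdot\|_*$ is the nuclear norm. To check the last bound, write $\Sigma=\sum_{a\le k'}v_av_a^\top$ with $|v_a|\le C$. Then
$$\sum_a\partial_{v_a}^2G=-G\Big(\sum_a\nabla^2J[Gv_a,Gv_a]\Big)G+G(\partial_zJ)G+2\sum_aG(\partial_{Gv_a}J)G(\partial_{Gv_a}J)G,$$
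where $z=G\,\nabla^3A(G\Sigma G)$ has norm $O(\sqrt{\gamma k})$. By Lemma 1, the first two terms have Frobenius norm $O(\gamma\sqrt k)$. Each summand of the third has nuclear norm $O(\gamma)$.

Define
$$g_1=\log\det G,\qquad g_2=\operatorname{tr}(\Sigma(G-I)),\qquad\psi(y)=A^*(y)-|y|^2/2.$$
These functions and $\nabla\psi$ vanish at $0$, and $\nabla^2\psi=G-I$. By (16), for $i=1,2$ and $1\le j\le3$,
$$\|\nabla^jg_i\|_{\rm op}\le C\gamma^{j/2}\sqrt k,\qquad|\operatorname{tr}(\Sigma\nabla^2g_i)|\le C\gamma k,$$
$$\|\nabla^2\psi(y)\|\le C\sqrt\gamma|y|,\qquad\|\nabla^3\psi\|+|\nabla^3\psi(\Sigma)|\le C\sqrt{\gamma k}.$$

*Step 2: adding one observation at a time.* Let $Y_0=\nabla\log\rho(0)/\nu$, $h_j=T_j/\nu$ and $Y_j=Y_{j-1}+h_j$, so that $Y_n=\dot A(\hat\theta)$. Condition 3 gives $|Y_0|^2\le C\varepsilon/n$. Doob's inequality gives $\max_j|Y_j|^2=O_p(k/n)$. Thus all $Y_j$ lie in the ball of radius $b/8$ with probability tending to one, and on this event $\max_j\|\nabla^2\psi(Y_j)\|^2=O_p(\varepsilon)$.

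Apply Lemma 1 and (15) to $F$ at $\theta_0$. With Hölder's inequality they give
$$\operatorname{Cov}h_j\preceq\frac C{n^2}I,\qquad\operatorname{Var}(h_j^\top Sh_j)\le\frac{C\gamma\|S\|^2}{n^4},\qquad\|\mathbb Eh_j^{\otimes3}\|\le\frac{C\sqrt{\gamma k}}{n^3},$$
$$\mathbb E|h_j|^p\le C\gamma^{p/2-1}k^{p/2}n^{-p}\qquad(p=3,4,6).$$

For each function in the table below, expand its increment from $Y_{j-1}$ to $Y_j$ by Taylor's formula. Set the Taylor terms to zero when $|Y_{j-1}|>b/8$, a predictable event. A pair $(\alpha,\beta)$ in the table means that, for the terms of that order, the norms of the conditional means sum to $O_p(\alpha)$ and the total conditional variances sum to $O_p(\beta)$. By Lenglart's inequality, their partial sums are then uniformly $O_p(\alpha+\sqrt\beta)$. The last column bounds the sum of the norms of the remainders.

| Function | Value at $Y_0$ | Order 1 | Order 2 | Order 3 | Remainder |
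|---|---|---|---|---|---|
| $g_1,\ g_2$ | $\varepsilon$ | $(0,\varepsilon)$ | $(\varepsilon,\varepsilon^3)$ | in remainder | $\varepsilon^2$ |
| $\sqrt n\,\nabla\psi$ | $\varepsilon^{3/2}$ | $(0,\varepsilon)$ | $(\sqrt\varepsilon,\varepsilon^2)$ | in remainder | $\varepsilon^{3/2}$ |
| $n\psi$ | $\varepsilon^2$ | $(0,\varepsilon)$ | $(\sqrt\varepsilon,\varepsilon^2)$ | $(\varepsilon,\varepsilon^3)$ | $\varepsilon^2$ |

All but two entries are $n$ times the product of a derivative bound from Step 1 and a moment bound above, or follow from $|Y_0|^2\le C\varepsilon/n$. For example, the remainder in the first row is at most a constant times $n\cdot\gamma^{3/2}\sqrt k\cdot\gamma^{1/2}k^{3/2}n^{-3}=\varepsilon^2$.

The two exceptions are in the last row and use the earlier rows. The first-order variances sum to at most $Cn\max_j|\nabla\psi(Y_j)|^2=O_p(\varepsilon)$. The second-order conditional means are $ng_2(Y_{j-1})/(2\nu^2)$, whose absolute values sum to $O_p(\sqrt\varepsilon)$. Since $\nu/n\to1$, we conclude that
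$$g_1(Y_n)=O_p(\sqrt\varepsilon),\qquad\nu\psi(Y_n)=O_p(\sqrt\varepsilon).\tag{17}$$

*Step 3: the evidence.* If $|Y_n|\le b/8$ and $|\theta|=b$, then $\mathrm{KL}(\hat\theta,\theta)\ge|\theta-\hat\theta|^2/8\ge1/(32\gamma)$. By convexity, Theorem 2.1(b) applies with $r=1/(32\gamma)$ once $\varepsilon$ is small. It gives
$$\log E=\log L(0)+\log\rho(0)+\nu A^*(Y_n)-\frac{k'}2\log\frac\nu{2\pi}+\frac12g_1(Y_n)+O(\varepsilon).$$
Now $Y_n=Y_0+\sqrt n\,\xi/\nu$ and $mk/n\le C\varepsilon$. Therefore $k'\log(\nu/n)=O(\varepsilon)$ and
$$\nu|Y_n|^2=\nu|Y_0|^2+2\sqrt n\,Y_0\cdot\xi+\frac n\nu|\xi|^2=|\xi|^2+O_p(\sqrt\varepsilon).$$
Together with (17), this proves (14).

The normalization divides the prior density by the square root of the information determinant at the reference point. Subtracting (14) for $N$ from (14) for $F$ thus gives (3).

If $N$ is true, then $|\xi_F|^2-|\xi_N|^2=\xi_F^\top\Pi\xi_F$, where $\Pi=I-U^\top U$ is a projection of rank $k-\ell$ and $U$ is as in Section 2.2. This form has mean $k-\ell$ and variance $2(k-\ell)+K_4(\Pi,\Pi)/n\le(2+\gamma/n)(k-\ell)$. This proves (4). ∎

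### Proof of Proposition 3.1

Up to an orthogonal map, $Z_a=(z^\top e_az-\operatorname{tr}e_a)/\sqrt2$ with $z\sim N_d(0,I)$. The matrix $\sum_ae_a^2$ does not depend on the orthonormal basis, so we may take $S=\operatorname{diag}(\lambda)$. The fourth cumulant of $z^\top ez$ is $48\operatorname{tr}e^4$. Polarizing,
$$K_4(S,S)=8\Big\|\sum_a\lambda_ae_a^2\Big\|^2+4\sum_{a,c}\lambda_a\lambda_c\operatorname{tr}(e_ae_ce_ae_c).$$
Put $t_{ijpq}=\sum_a\lambda_a(e_a)_{ij}(e_a)_{pq}$. The last sum is $\sum t_{ijpq}t_{jpqi}\le\|t\|^2=|\lambda|^2$. For symmetric $Y$, Cauchy–Schwarz gives
$$\Big\langle Y,\sum_a\lambda_ae_a^2\Big\rangle\le|\lambda|\Big(\sum_a\|e_aY\|^2\Big)^{1/2}\le|\lambda|\,\|Y\|\,\Big\|\sum_ae_a^2\Big\|_{\rm op}^{1/2}.$$
Adding $2|\lambda|^2$ to $K_4(S,S)$ proves the first inequality. For the second, complete $(e_a)$ to an orthonormal basis of all symmetric matrices. The squares of such a basis sum to $\frac{d+1}2I$. ∎

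### Proof of Proposition 3.2

The upper bound is Theorem 2.1(a) with $\gamma=4d+10$. For the lower bound, congruence invariance lets us take $\hat{\mathcal H}=I$. With $z=s/2$, the Wishart integral gives
$$\mathcal I(s)\propto e^{dz}z^{-dz-k}\prod_{j=1}^d\Gamma\Big(z+\frac{j+1}2\Big).$$
Since $t/\sinh t\ge1-t^2/6$, for $y>0$ we have
$$(\log\Gamma)''\Big(y+\frac12\Big)=\int_0^\infty\frac{t/2}{\sinh(t/2)}e^{-yt}\,dt\ge\frac1y-\frac1{12y^3}.$$
Using this at $y=z+j/2$, we find that for $s\ge\nu$,
$$s^2R''(s)\ge\sum_{j=1}^d\frac{3j^2-1}{6(s+j)}\ge\frac{d^3}{6(s+d)}\ge\frac{\nu d^3}{6(\nu+d)s}.$$
By (6), $R(\nu)\ge d^3/(12(\nu+d))$. ∎
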